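\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathbf I}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title[Optimal normal approximation with increasing number of projections]
{Optimal rates of normal approximation for functional data with increasing number of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference based on many functional principal components requires a joint approximation of the partial sums of $d$ scores by $d$ independent Wiener processes. For a sample of $N$ curves, Fremdt, Horv\'ath, Kokoszka and Steinebach obtained one with error $N^{-1/80}$. We show that if the standardized scores have bounded $p$th moments and $d\le N$, then the best possible uniform error is of order
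\[
N^{-1/2}\bigl\{(Nd)^{1/p}+d^{1/2}\bigr\},
\]
up to a power of $\log d$ in the second term, which matters only if $p\ge4$. With four moments, $d$ can therefore be almost as large as $N$. We also prove an inequality free of dimension and of logarithms. It bounds the $p$th moment of the $\ell_q$ norm of the errors by the $p$th moment of the $\ell_s$ norm of the scores. For finite $p,q,s\ge2$ it holds if and only if $1/p+1/s\ge1/2+1/q$. An application to change--point detection is given.
\end{abstract}

\maketitle

\section{\bf Introduction}

Many procedures of functional data analysis replace each of the curves $X_1,\dots,X_N$ by its first $d$ principal component scores. If the eigenvalues of the covariance operator decay slowly, no fixed $d$ describes the data well, and it is natural to let $d$ grow with $N$. One then needs to know how accurately, and for how many components at once, the partial sums of the scores can be replaced by Wiener processes. We first outline our answer and then relate it to earlier work.

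The starting point is Theorem 2.1 of Fremdt, Horv\'ath, Kokoszka and Steinebach \cite{FHKS}. Under a third moment condition, it bounds the largest of the $d$ approximation errors by $N^{-1/80}$, outside an event whose probability depends on the eigenvalues. We replace it by moment inequalities of every order $p\ge2$ and give lower bounds. If only the $p$th moment of the norm of the curves is controlled, the optimal rate is $N^{1/p-1/2}\lambda_d^{-1/2}$, where $\lambda_d$ is the $d$th eigenvalue. Our main results use the moments of the individual standardized scores. If these are bounded and $2<p<4$, the worst--case error tends to zero exactly when $d=o(N^{p/2-1})$. If $p\ge4$, the condition $d\log^{10}d=o(N)$ is sufficient and $d=o(N)$ is necessary. The scores of one curve are uncorrelated, but we do not assume that they are independent.

For fixed $d$, optimal rates go back to Koml\'os, Major and Tusn\'ady \cite{KMT}, Sakhanenko \cite{Sa85} and Einmahl \cite{Ei}. Bounds with explicit dependence on $d$ were obtained by Sakhanenko \cite{Sa00}, Zaitsev \cite{Za}, G\"otze and Zaitsev \cite{GZ}, Mies and Steland \cite{MS} and, most recently, Fang, Su, Wang and Wang \cite{FSWW}. Applied to standardized scores, these bounds require $d=o(N^{1/3})$ or more. There is also much work on coupling a single sum, see Zhai \cite{Zh}, Bonis \cite{Bo}, Ruan \cite{Ru}, and Cattaneo, Masini and Underwood \cite{CMU}. Section \ref{s:approx} contains a quantitative comparison.

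Our proofs borrow from this literature. Transport along a Gaussian smoothing is due to Otto and Villani \cite{OV}. The estimation of its velocity through exchangeable pairs and Hermite expansions is due to Bonis \cite{Bo}, and we use a truncated form close to those in \cite{FK,FSWW,Ru}. The dyadic scheme is that of \cite{KMT}, and it was combined with Wasserstein bounds through random halving in \cite{FSWW}. To these we add three devices. The first is a smoothing whose covariance grows like the square root of the covariance of the sum. The second is an embedding which handles all coordinates, times and jump sizes with one coupling. The third is a truncation under which an observation is coupled only on time scales exceeding its squared length.

Section \ref{s:approx} states the approximations and the lower bounds. Section \ref{s:cp} applies them to change--point detection. The proofs are in the appendices.

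\section{\bf Uniform normal approximation}\label{s:approx}

We write $\la\cdot,\cdot\ra$ for inner products, $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\cdot|_s$ for the $\ell_s$ norm, $|\cdot|=|\cdot|_2$, and $\|Y\|_r=(E|Y|^r)^{1/r}$. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters. The observations are $X_i=\mu+Z_i\in L^2[0,1]$, $1\le i\le N$.

\begin{assumption}\label{a1}
The $Z_i$ are independent and identically distributed, $EZ_1=0$ and $E\|Z_1\|^2<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The covariance operator of $Z_1$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, with orthonormal eigenfunctions $v_1,v_2,\dots$
\end{assumption}

Both assumptions are in force throughout. Set
\[
\xi_{i,j}=\lambda_j^{-1/2}\la Z_i,v_j\ra,\quad
\bxi_i=(\xi_{i,1},\dots,\xi_{i,d})^T,\quad
S_{j,N}(x)=N^{-1/2}\sum_{i\le Nx}\xi_{i,j}.
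\]
A \emph{construction} is a probability space carrying the sample and independent Wiener processes $W_{1,N},W_{2,N},\dots$ Its errors are
\[
\Delta_j=\sup_{0\le x\le1}|S_{j,N}(x)-W_{j,N}(x)|.
\]

\begin{theorem}\label{t1}
Let $2\le p,s<\infty$ and suppose that
\[
\frac1q:=\frac1p+\frac1s-\frac12>0 .
\]
For every $N$ and all weights $w_1,w_2,\ldots\ge0$ there is a construction with
\begin{equation}\label{main}
\Bigl\|\Bigl(\sum_{j\ge1}w_j^q\Delta_j^q\Bigr)^{1/q}\Bigr\|_p
\le Cq^5N^{1/p-1/2}\Bigl\|\Bigl(\sum_{j\ge1}w_j^s|\xi_{1,j}|^s\Bigr)^{1/s}\Bigr\|_p .
\end{equation}
\end{theorem}

In discrete time the inequality holds for arbitrary independent vectors, see Lemma \ref{mixed}. The choices $s=2$, $w_j=\lambda_j^{1/2}$ and $s=p$, $w_j=\one\{j\le d\}$ give the following corollary.

\begin{corollary}\label{c1}
For every $p\ge2$ there is a construction with
\begin{equation}\label{norm}
E\sum_{j\ge1}\lambda_j^{p/2}\Delta_j^p\le C_pN^{1-p/2}E\|Z_1\|^p.
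\end{equation}
For $2\le p<4$ and every $d$ there is a construction with
\begin{equation}\label{coord}
E\max_{j\le d}\Delta_j^p\le C_pN^{1-p/2}\sum_{j\le d}E|\xi_{1,j}|^p .
\end{equation}
\end{corollary}

The bound in Theorem 2.1 of \cite{FHKS} is
\[
P\Bigl\{\max_{j\le d}\Delta_j\ge N^{-1/80}\Bigr\}
\le c_*N^{-1/80}\Bigl\{d^{1/12}\Bigl(\sum_{j\le d}\lambda_j^{-1}\Bigr)^{1/8}+\sum_{j\le d}\lambda_j^{-3/2}\Bigr\},
\]
where $c_*$ depends on $\lambda_1$ and $E\|Z_1\|^3$. (The threshold printed there, $N^{1/2-1/80}$, is the one for unnormalized sums.) By \eqref{norm}, this probability can be made at most $CE\|Z_1\|^3N^{-37/80}\lambda_d^{-3/2}$, with one construction for all $d$.

The closest predecessor of Theorem \ref{t1} is due to Sakhanenko \cite{Sa00}, see Theorem 6 in \cite{GZ}. For $2\le p\le3$ and each fixed $y>0$ it gives a construction with
\[
P\Bigl\{\max_{j\le d}\Delta_j\ge y\Bigr\}\le Cy^{-p}N^{1-p/2}E|\bxi_1|^p.
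\]
Theorem \ref{t1} allows every $p$, bounds the moment itself, and replaces the Euclidean norm by a smaller one. For $p=3$, any $\ell_s$ norm with $s<6$ can be used. Inequality \eqref{coord} is what the scalar theory \cite{Sa85} would give if the scores were independent.

For $p>4$ dependence between the scores does matter. The next theorem shows that its cost is only additive.

\begin{theorem}\label{t2}
Let $p\ge4$, and let
\[
b=\Bigl(N\sum_{j\le d}E|\xi_{1,j}|^p\Bigr)^{1/p}<\infty,\qquad
\kappa^2=\max_{j\le d}E\bigl[\xi_{1,j}^2|\bxi_1|^2\bigr].
\]
There is a construction with
\[
\Bigl\|\max_{j\le d}\Delta_j\Bigr\|_p\le C_pN^{-1/2}\bigl\{b+\kappa\log^5(2Nd)\bigr\}.
\]
\end{theorem}

We turn to lower bounds. The distributions in the next theorem depend on $N$ and $d$.

\begin{theorem}\label{t3}
Let $p\ge2$, $d\le N$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ satisfy $\sum_j\lambda_j\le1$. For each of the following statements there is a distribution of $Z_1$ with these eigenvalues for which it holds in every construction.
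\begin{enumerate}
\item[(a)] $E\|Z_1\|^p\le2^p$, and with probability at least $1/3$,
\[
\max_{j\le d}\Delta_j\ge\tfrac12\min\bigl(1,N^{1/p-1/2}\lambda_d^{-1/2}\bigr).
\]
\item[(b)] $E|\xi_{1,j}|^p\le2$ for all $j$, and with probability at least $1/3$,
\[
\max_{j\le d}\Delta_j\ge\tfrac12N^{-1/2}(Nd)^{1/p}.
\]
\item[(c)] $|\xi_{1,j}|=1$ for all $j$, and with probability at least $1/2$,
\[
|(\Delta_1,\dots,\Delta_d)|_q\ge\tfrac1{24}N^{-1/2}d^{1/2+1/q},\qquad2\le q\le\infty.
\]
\end{enumerate}
\end{theorem}

Part (a) shows that the rate given by \eqref{norm} is optimal. Part (c) with $d=N$ shows that \eqref{main} fails, whatever the constant $C_{p,q,s}$, if $1/q>1/p+1/s-1/2$. Since $\ell_q$ norms decrease in $q$, Theorem \ref{t1} thus covers exactly the admissible finite exponents. Taking $q=\infty$ in (c) shows that \eqref{coord} is false for every $p>4$.

For $L\ge2$, let $\mathcal R_p(N,d)$ be the supremum, over distributions with $\max_{j\le d}E|\xi_{1,j}|^p\le L$, of the infimum of $\|\max_{j\le d}\Delta_j\|_p$ over constructions.

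\begin{corollary}\label{c2}
For all $p\ge2$ and $d\le N$,
\[
c\bigl\{(Nd)^{1/p}+d^{1/2}\bigr\}\le N^{1/2}\mathcal R_p(N,d)
\le C_{p,L}\bigl\{(Nd)^{1/p}+d^{1/2}\log^5(2d)\bigr\}.
\]
The two sides have the same order if $p<4$ or if $N\ge d^{p/2-1}\log^{5p}(2d)$.
\end{corollary}

Over the same class, earlier results give the following orders for $N^{1/2}\max_{j\le d}\Delta_j$.
\begin{center}
\begin{tabular}{lll}
\hline
Source & Moments & Order\\
\hline
Sakhanenko \cite{Sa00} & $p\le3$ & $N^{1/p}d^{1/2}$\\
Zaitsev \cite{Za}, as stated in \cite{MS} & $p>2$ & $N^{1/p}d^{8+\varepsilon}$\\
Mies and Steland \cite{MS} & $p>2$ & $N^{1/4+1/(2p)}d^{3/4-1/(2p)}\log^{1/2}N$\\
Fang et al.\ \cite{FSWW} & $p=4$ & $N^{1/4}d^{3/4}\log N$\\
\hline
\end{tabular}
\end{center}
The last three are bounds for the Euclidean norm of the error, which is larger than the maximum norm considered here. At the single point $x=1$, the bound of \cite{CMU} with $p=3$ is $N^{1/3}d^{4/9}$, up to logarithms. Also at $x=1$, Ruan \cite{Ru} constructs one coupling with mean square error at most $C\kappa^2/N$ in each coordinate. Theorem \ref{t2} reaches this order for the maximum over coordinates and time, apart from the logarithm and the jump term $b$.

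We leave two questions open. One is the correct power of the logarithm in Corollary \ref{c2}. The other is whether \eqref{coord} holds at $p=4$.

\section{\bf Change--point detection}\label{s:cp}

As an illustration, we return to the test for a constant mean proposed in \cite{FHKS}. Let $\mathcal U_N(x)=N^{-1/2}\sum_{i\le Nx}(X_i-\bar X_N)$ and
\[
\Xi_N(u,x)=d^{-1/2}\sum_{j\le du}\bigl\{\lambda_j^{-1}\la\mathcal U_N(x),v_j\ra^2-x(1-x)\bigr\},\qquad0\le u,x\le1.
\]
The test uses the process $\hat\Xi_N$, in which $\lambda_j,v_j$ are replaced by the eigenvalues and eigenfunctions $\hat\lambda_j,\hat v_j$ of the sample covariance operator. Let $\Gamma$ be the centered Gaussian process with $E\Gamma(u,x)\Gamma(u',y)=2\min(u,u')x^2(1-y)^2$ for $x\le y$, and put $\zeta_j=\min_{k\ne j}|\lambda_k-\lambda_j|$.

\begin{theorem}\label{t4}
Suppose that $E\|Z_1\|^3<\infty$ and $d=d(N)\to\infty$. If $d=o(N\lambda_d^3)$, then $\Xi_N\to\Gamma$ weakly in $\mathcal D[0,1]^2$. If the eigenvalues are distinct and
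\begin{equation}\label{gap}
d^{-1/2}N^{-1/3}\sum_{j\le d}(\lambda_j\zeta_j)^{-1}\to0,
\end{equation}
then $\hat\Xi_N\to\Gamma$ weakly in $\mathcal D[0,1]^2$.
\end{theorem}

Condition \eqref{gap} is Assumption 3.5 of \cite{FHKS}, which accounts for the estimation of the eigenfunctions. Their Assumptions 3.2--3.4, which contain the factor $N^{-1/80}$, are thus not needed. We do not claim that \eqref{gap} is optimal.

\begin{example}
Let $\lambda_j=j^{-\alpha}$, $\alpha>1$. Then $\Xi_N$ converges if $d=o(N^{1/(3\alpha+1)})$, and $\hat\Xi_N$ converges if $d=o(N^{2/(12\alpha+9)})$. Assumption 3.4 of \cite{FHKS} requires $d=o(N^{1/(120\alpha+80)})$.
\end{example}

\appendix

\section{\bf Proof of Theorem \ref{t1}}

We use four standard tools.

\emph{Rosenthal's inequality} \cite{Pi}. For independent real $Y_i$ and $r\ge2$,
\begin{equation}\label{ros}
\Bigl\|\max_k\Bigl|\sum_{i\le k}(Y_i-EY_i)\Bigr|\Bigr\|_r
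\le Cr^{1/2}\Bigl(\sum_iEY_i^2\Bigr)^{1/2}+Cr\Bigl(\sum_iE|Y_i|^r\Bigr)^{1/r}.
\end{equation}
For Gaussian variables the last term can be omitted. If $|Y_i|\le y$ and $\sum_iEY_i^2\le y^2$, the bound is $Cry$.

\emph{Hypercontractivity} \cite[Chapter 5]{Ja}. If $F=\sum_kF_k$ is the Wiener chaos expansion of a function of a Gaussian vector, then $\|F\|_r^2\le\sum_kr^kEF_k^2$ for $r\ge2$.

\emph{The superposition principle} \cite[Theorem 8.2.1]{AGS}. Let a weakly continuous family of probability measures $\pi_t$, $t_0\le t\le t_1$, on a Euclidean space solve $\partial_t\pi_t+\operatorname{div}(g_t\pi_t)=0$, where $g$ is Borel and $\iint|g_t|^2d\pi_tdt<\infty$. Then there is a random absolutely continuous path $\gamma$ such that $\gamma_t$ has law $\pi_t$ for all $t$ and $\dot\gamma_t=g_t(\gamma_t)$ for almost all $t$.

\emph{Gluing.} Two joint laws with a common marginal can be realized on one probability space. Given finitely many square integrable random variables, their \emph{Gaussian counterparts} are centered jointly Gaussian variables with the same covariances. We mark them with a tilde. By gluing, a coupling of some linear combinations with their counterparts extends to a coupling of the two whole families.

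The first two lemmas concern a single sum. Let $(\theta_i,Y_i)$ be finitely many independent pairs of finite--dimensional random vectors, with $Y_i$ bounded and $E[Y_i\mid\theta_i]=0$. Put $\theta=(\theta_i)$ and $S=\sum_iY_i$, and fix a matrix $\Sigma\succeq\Cov(S)$. Given $\theta_i$, let $Y_i'$ be an independent copy of $Y_i$, the triples $(\theta_i,Y_i,Y_i')$ being independent. Let $\nu$ be the sum of the laws of $D_i=Y_i-Y_i'$. It is symmetric and $\frac12\int aa^Td\nu(a)=\Cov(S)$. Let $G$ be a standard normal vector independent of all these variables. For a positive definite matrix $K$ and a vector $z$, define
\begin{align*}
\rho(K)&=E\bigl[S-\Sigma K^{-1/2}G\bigm|\theta,\ S+K^{1/2}G\bigr],\\
m_r(z)&=\Bigl(\int|\la z,a\ra|^r|a|^rd\nu(a)\Bigr)^{1/r}.
\end{align*}

\begin{lemma}\label{score}
Let $r\ge2$, $H=\{a:r\,a^TK^{-1}a\le1\}$ and $\Sigma_H=\frac12\int_Haa^Td\nu$. Then
\begin{align*}
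\|\la z,\rho(K)\ra\|_r\le{}&Cr\bigl(\|K^{-1/2}\|_\op+\|\Sigma^{1/2}K^{-1}\|_\op\bigr)m_2(z)\\
&+Cr^{3/2}\|K^{-1/2}\|_\op\,m_r(z)+r^{1/2}|K^{-1/2}(\Sigma-\Sigma_H)z|.
\end{align*}
\end{lemma}

\begin{proof}
Put $V=S+K^{1/2}G$ and $\mathcal E(a)=\exp(-\la K^{-1/2}a,G\ra-a^TK^{-1}a/2)$. The chaos components of $\mathcal E(a)$ satisfy $\mathcal E_0=1$, $\mathcal E_1(a)=-\la K^{-1/2}a,G\ra$ and $E\mathcal E_k(a)\mathcal E_k(a')=(a^TK^{-1}a')^k/k!$. Shifting $G$, and then interchanging $Y_i$ and $Y_i'$, we get for bounded $f$
\begin{align*}
E[D_i\one_H(D_i)\mathcal E(D_i)f(\theta,V)]&=E[D_i\one_H(D_i)f(\theta,V-D_i)]\\
&=-E[D_i\one_H(D_i)f(\theta,V)].
\end{align*}
Let $\psi(a)=(1-\mathcal E(a))/2$ on $H$ and $\psi(a)=1$ off $H$. Since $E[Y_i'\mid\theta,V]=0$, it follows that
\[
\rho(K)=E[\Psi\mid\theta,V],\qquad\Psi=\sum_iD_i\psi(D_i)-\Sigma K^{-1/2}G.
\]
It is therefore enough to bound $\|\la z,\Psi\ra\|_r$.

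We have $\|\psi(a)\|_r\le r^{1/2}|K^{-1/2}a|$ for every $a$. Off $H$ this follows from the definition of $H$. On $H$, hypercontractivity gives $\|\mathcal E(a)-1\|_r^2\le\exp(ra^TK^{-1}a)-1\le2ra^TK^{-1}a$. Now \eqref{ros}, applied conditionally on $G$, and Minkowski's inequality yield
\[
\|\la z,\Psi-E[\Psi\mid G]\ra\|_r\le C\|K^{-1/2}\|_\op\{rm_2(z)+r^{3/2}m_r(z)\}.
\]
By the symmetry of $\nu$,
\[
\la z,E[\Psi\mid G]\ra=\la z,(\Sigma_H-\Sigma)K^{-1/2}G\ra-\tfrac12F,\qquad
F=\int_H\la z,a\ra\sum_{k\ge2}\mathcal E_k(a)\,d\nu(a).
\]
The Gaussian term gives the last term of the lemma. For $a,a'\in H$, the number $x=ra^TK^{-1}a'$ lies in $[-1,1]$, so $|e^x-1-x|\le x^2$. Hypercontractivity and $2|\la z,a\ra\la z,a'\ra|\le\la z,a\ra^2+\la z,a'\ra^2$ thus give
\begin{align*}
\|F\|_r^2&\le r^2\iint\la z,a\ra^2(a^TK^{-1}a')^2d\nu(a')d\nu(a)\\
&\le2r^2\int\la z,a\ra^2|\Sigma^{1/2}K^{-1}a|^2d\nu(a)
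\le2r^2\|\Sigma^{1/2}K^{-1}\|_\op^2m_2(z)^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{flow}
Let $K_t=k_t(\Sigma)$, $t\ge t_0$, where for each $\lambda\ge0$ the function $t\mapsto k_t(\lambda)$ is positive, continuously differentiable and tends to infinity. Put
\[
A_t=\Sigma^{1/2}(\Sigma+K_t)^{-1/2},\qquad
M_t=\tfrac12\dot K_t\Sigma^{1/2}(\Sigma+K_t)^{-3/2},
\]
and $U_t=A_t(S+K_t^{1/2}G)$. We can define $T\sim N(0,\Sigma)$, independent of $\theta$, such that for all $u$ and $r\ge2$,
\[
\|\la u,U_{t_0}-T\ra\|_r\le\int_{t_0}^\infty\|\la M_tu,\rho(K_t)\ra\|_r\,dt.
\]
\end{lemma}

\begin{proof}
All the matrices commute, $\dot A_t=-M_t$ and $A_t\dot K_t=2M_t(\Sigma+K_t)$. Hence $\dot U_t=-M_t(S-\Sigma K_t^{-1/2}G)$. By the chain rule, the laws of $(\theta,U_t)$ solve the continuity equation with velocity $(0,g_t)$, where
\[
g_t(\theta,U_t)=E[\dot U_t\mid\theta,U_t]=-E[M_t\rho(K_t)\mid\theta,U_t].
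\]
The superposition principle on $[t_0,t_1]$ couples the laws of $(\theta,U_{t_0})$ and $(\theta,U_{t_1})$ with the same $\theta$. By the inequalities of Minkowski and Jensen, the displacement obeys the stated bound. As $t_1\to\infty$, $U_{t_1}\to\Sigma^{1/2}G$. The couplings are therefore tight. Any weak limit has the required marginals and, by Fatou's lemma, obeys the bound. Finally we glue it to the original variables along $(\theta,U_{t_0})$.
\end{proof}

\begin{lemma}\label{bounded}
Let $\Phi_i$ be independent vectors with $|\Phi_i|\le1$. Let $S=\sum_i(\Phi_i-E\Phi_i)$, $\Sigma=\Cov(S)$ and $r\ge2$. We can define $T\sim N(0,\Sigma)$ such that for all unit vectors $u$,
\[
\|\la u,S-T\ra\|_r\le Cr^3(1+u^T\Sigma u)^{1/r}.
\]
\end{lemma}

\begin{proof}
We apply the two lemmas with $Y_i=\Phi_i-E\Phi_i$, constant $\theta$, $t_0=0$ and
\[
k_t(\lambda)=4r\bigl\{(1+t^2\lambda)^{1/2}+t^2\bigr\}.
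\]
As $|D_i|\le2$ and $K_t\succeq4r\I$, we have $\Sigma_H=\Sigma$. Moreover $\|K_t^{-1/2}\|_\op\le r^{-1/2}t^{-1}$, $\|\Sigma^{1/2}K_t^{-1}\|_\op\le(rt)^{-1}$, and both $m_2(z)$ and $m_r(z)$ are at most $4|(\I+\Sigma)^{1/2}z|$. Lemma \ref{score} gives
\[
\|\la z,\rho(K_t)\ra\|_r\le Crt^{-1}|(\I+\Sigma)^{1/2}z|.
\]
Next, $\dot k_t\le4rt(\lambda+2)\le4rt(\lambda+k_t)$ and $\dot k_t\le4r(\lambda^{1/2}+2t)\le8r(\lambda+k_t)^{1/2}$. The eigenvalue of $(\I+\Sigma)^{1/2}M_t$ corresponding to an eigenvalue $\lambda$ of $\Sigma$ is therefore at most
\[
\frac{\lambda^{1/2}\dot k_t}{2(\lambda+k_t)}\le4r\min\bigl(1,t\lambda^{1/2},\lambda^{1/2}/t\bigr)\le4r\lambda^{1/r}\min(t,1/t)^{2/r}.
\]
Since $\int_0^\infty t^{-1}\min(t,1/t)^{2/r}dt=r$, Lemma \ref{flow} and Jensen's inequality give
\[
\|\la u,U_0-T\ra\|_r\le Cr^3|\Sigma^{1/r}u|\le Cr^3(u^T\Sigma u)^{1/r}.
\]
It remains to consider $S-U_0=(\I-A_0)S-2r^{1/2}A_0G$. The eigenvalues of $\I-A_0$ lie between $0$ and $4r/(\lambda+4r)$. Thus $\la u,(\I-A_0)S\ra$ has variance at most $r$ and summands bounded by $2$. By \eqref{ros}, $\|\la u,S-U_0\ra\|_r\le Cr$.
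\end{proof}

We now pass to partial sums. For arbitrary independent square integrable $Y_1,\dots,Y_N\in\mathbb R^d$, let
\[
\delta_j=\max_{k\le N}\Bigl|\sum_{i\le k}(Y_{ij}-EY_{ij}-\tilde Y_{ij})\Bigr|,\qquad\delta=(\delta_1,\dots,\delta_d).
\]

\begin{lemma}\label{core}
Let $q\ge2$ and $b_j^q=\sum_iE[Y_{ij}^2|Y_i|^{q-2}]<\infty$. There is a coupling with $\|\delta_j\|_q\le Cq^5b_j$ for all $j$. Consequently $E|\delta|_q^q\le(Cq^5)^q\sum_iE|Y_i|^q$.
\end{lemma}

\begin{proof}
We may assume that all $b_j>0$. For $0\le m\le N$ let
\[
\beta_{jm}=2^{-m}b_j,\qquad h_m=\lceil(m+1)q\rceil,\qquad
Y_{ij}^{(m)}=Y_{ij}\one\{\beta_{jm}/2<|Y_i|\le\beta_{jm}\}.
\]
The remainder $Y_{ij}^*=Y_{ij}-\sum_mY_{ij}^{(m)}$ vanishes unless $|Y_i|>b_j$ or $|Y_i|\le2^{-N-1}b_j$. Hence $\sum_iE(Y_{ij}^*)^2\le2b_j^2$, and also $\sum_iE|Y_{ij}^*|^q\le b_j^q$. By \eqref{ros}, the remainder and its counterpart contribute at most $Cqb_j$ to $\|\delta_j\|_q$, in any coupling.

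For fixed $j,m$, the numbers $\sigma_i=\beta_{jm}^{-2}E(Y_{ij}^{(m)})^2$ are at most 1, and
\[
\sum_i\sigma_i\le\beta_{jm}^{-2}(2/\beta_{jm})^{q-2}b_j^q=2^{(m+1)q-2}<2^{h_m}.
\]
Assign $i$ to leaf number $\lfloor\sum_{i'<i}\sigma_{i'}\rfloor$ of a binary tree with leaves $0,\dots,2^{h_m}-1$. Identify each node with the set of indices below it. The $\sigma_i$ in one leaf add up to at most 2, and each $i$ lies in $h_m+1$ nodes. Each set $\{1,\dots,k\}$ is a disjoint union of at most $h_m$ nodes and an initial segment of one leaf.

Let $\Phi_i$ be the vector with coordinates
\[
\frac{Y_{ij}^{(m)}\one\{i\in J\}}{\beta_{jm}(h_m+1)^{1/2}},
\]
indexed by $j$, $m$ and the nodes $J$ of the tree belonging to $(j,m)$. For each $j$ at most one $m$ contributes, and for this $m$ we have $\beta_{jm}\ge|Y_i|$. Thus $|\Phi_i|\le1$. Each coordinate of $\sum_i\Phi_i$ with index $m$ has variance at most $2^{h_m}$. Apply Lemma \ref{bounded} with $r=4q$, and extend the coupling to the counterparts of all $Y_{ij}^{(m)}$ and $Y_{ij}^*$.

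The $L^r$ norm of a maximum of $n$ variables is at most $n^{1/r}$ times the largest of their norms. So the complete nodes of the tree $(j,m)$ contribute to $\|\delta_j\|_q$ at most
\[
Ch_m\cdot2^{(h_m+1)/r}\cdot\beta_{jm}(h_m+1)^{1/2}\cdot r^32^{h_m/r}
\le Cq^{9/2}(m+1)^{3/2}2^{-m/2}b_j.
\]
By \eqref{ros}, the initial segments of leaves and their counterparts contribute at most $Cr\beta_{jm}2^{h_m/r}$, which obeys the same bound. Summing over $m$ completes the proof.
\end{proof}

\begin{lemma}\label{mixed}
For $p,s,q$ as in Theorem \ref{t1}, there is a coupling with
\[
\bigl\||\delta|_q\bigr\|_p\le Cq^5\Bigl(\sum_iE|Y_i|_s^p\Bigr)^{1/p}.
\]
\end{lemma}

\begin{proof}
Note that $q\ge\max(p,s)$. Put $R_i=|Y_i|_s$ and normalize so that $\sum_iER_i^p=1$. We split $Y_i=Y_i^{[1]}+Y_i^{[2]}+Y_i^{[3]}$ by size, as in real interpolation. Let $Y_i^{[3]}=Y_i\one\{R_i>1\}$. On $\{R_i\le1\}$, let $Y_i^{[1]}$ retain the coordinates of modulus greater than $R_i^{1+p/s}$, and $Y_i^{[2]}$ the others. By the definition of $q$,
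\begin{align*}
|Y_i^{[1]}|^2&\le R_i^{s+(2-s)(1+p/s)}=R_i^{2p/q},\\
|Y_i^{[2]}|_q^q&\le R_i^{s+(q-s)(1+p/s)}=R_i^{pq/2}.
\end{align*}
Thus $\sum_iE|Y_i^{[1]}|^q\le1$. We couple the first part by Lemma \ref{core}, with error $Cq^5$, and extend the coupling by gluing.

For $\ell=2,3$, Minkowski's inequality gives
\[
\Bigl\{\sum_j\Bigl(\sum_iE(Y_{ij}^{[\ell]})^2\Bigr)^{q/2}\Bigr\}^{2/q}\le\sum_iE|Y_i^{[\ell]}|_q^2\le1.
\]
Also $\sum_iE|Y_i^{[2]}|_q^q\le1$. Apply \eqref{ros} with $r=q$ to each coordinate and sum the $q$th powers. This shows that the second part, and the counterparts of the second and third parts, contribute at most $Cq$. The centered third part contributes at most $\|1+\sum_iR_i\one\{R_i>1\}\|_p$, which is at most $Cp$ by \eqref{ros}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Suppose first that $w_j=0$ for $j>d$. Apply Lemma \ref{mixed} to $Y_{ij}=w_j\xi_{i,j}$. The $\tilde\xi_{i,j}$ are independent standard normal variables, so they can be taken as the increments $W_j(i)-W_j(i-1)$ of independent Wiener processes. With $W_{j,N}(x)=N^{-1/2}W_j(Nx)$ we have $N^{1/2}w_j\Delta_j\le\delta_j+w_j\omega_j$, where
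\begin{equation}\label{osc}
\omega_j=\sup_{t\le N}|W_j(t)-W_j(\lfloor t\rfloor)|,\qquad\|\omega_j\|_r\le Cr^{1/2}N^{1/r}\quad(r\ge2).
\end{equation}
The $\omega_j$ thus add at most $Cq^{1/2}N^{1/q}|w|_q$. This is of the required size, because $q\ge p$ and, by Jensen's inequality in $\ell_{s/2}$, $|w|_q^2\le|w|_s^2\le E|Y_1|_s^2$.

For general weights, consider the joint laws of the sample and a sequence of independent Wiener processes. They form a weakly compact set. Those satisfying \eqref{main} with the left sum restricted to $j\le d$ form a closed subset, which is nonempty by the first part and decreases with $d$. Any law in the intersection satisfies \eqref{main}, by monotone convergence.
\end{proof}

\section{\bf Proof of Theorem \ref{t2}}

Let $e_j$ denote the coordinate vectors.

\begin{lemma}\label{iso}
In the setting of Lemma \ref{score}, suppose that $\Sigma=n\I$ with $n\ge1$ and that $|Y_i|\le2n^{1/2}$. We can define $T\sim N(0,n\I)$, independent of $\theta$, such that for all $j$,
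\[
\|S_j-T_j\|_r\le C\Bigl\{r+\frac{r\log(2n)m_2(e_j)+r^{3/2}m_r(e_j)}{n^{1/2}}+r^{1/2}(n-ES_j^2)^{1/2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $K_t=t\I$, $t\ge1$. Since $0\preceq\Sigma-\Sigma_H\preceq n\I$ and $r|a|^2>t$ off $H$,
\[
|(\Sigma-\Sigma_H)e_j|^2\le n\,e_j^T(\Sigma-\Sigma_H)e_j\le n\{n-ES_j^2+rm_2(e_j)^2/t\}.
\]
So Lemma \ref{score} bounds $\|\la e_j,\rho(K_t)\ra\|_r$ by
\[
Ct^{-1/2}\bigl\{rm_2(e_j)+r^{3/2}m_r(e_j)+(rn)^{1/2}(n-ES_j^2)^{1/2}\bigr\}+Ct^{-1}rn^{1/2}m_2(e_j).
\]
Here $M_t$ is the scalar $\frac12n^{1/2}(n+t)^{-3/2}$, and
\[
\int_1^\infty M_tt^{-1/2}dt\le n^{-1/2},\qquad\int_1^\infty M_tt^{-1}dt\le Cn^{-1}\log(2n).
\]
Lemma \ref{flow} gives the stated bound for $U_1-T$. Finally, $S-U_1=(1-A_1)S-A_1G$ with $0\le1-A_1\le1/n$, and $\|S_j\|_r\le Crn^{1/2}$ by \eqref{ros}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
Increasing $N$ by a factor of at most 2, we may assume that $N\ge2$ is a power of 2. Note that $\kappa^2\ge E|\bxi_1|^4/d\ge d$. Put $r=p+\log_2(Nd)$. A maximum of $Nd$ variables then costs at most a factor 2 in $L^r$. For $n=2,4,\dots,N$ define
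\[
\mathcal C_n=\{a\in\mathbb R^d:|a|^2\le n/r^7,\ |a|_\infty\le rb\},\qquad\phi_n(a)=a\one\{a\in\mathcal C_n\}.
\]
Since $NE|\bxi_1|_\infty^p\le b^p$ and $p\ge4$,
\begin{equation}\label{tail}
NE[\xi_{1,j}^2\one\{|\bxi_1|_\infty>rb\}]\le b^2/r^2.
\end{equation}

\emph{Step 1: one block.} Let $B\subseteq\{1,\dots,N\}$ be a dyadic block of length $n\ge2$, with left and right halves $B'$ and $B''$. Put
\[
S_B=\sum_{i\in B'}Y_i,\qquad Y_i=\phi_n(\bxi_i)-\phi_n(\bxi_{i+n/2}).
\]
Let $\theta_i$ be the pair $\bxi_i,\bxi_{i+n/2}$ arranged in lexicographic order. Then $E[Y_i\mid\theta_i]=0$, $D_i\in\{0,2Y_i\}$ and $\Cov(S_B)=n\Cov(\phi_n(\bxi_1))\preceq n\I$. Moreover,
\[
m_2(e_j)^2\le Cn(\kappa^2+d)\le Cn\kappa^2,\qquad
m_r(e_j)\le Crb(n/r^7)^{1/2},
\]
and by \eqref{tail},
\[
n-ES_{B,j}^2\le2nE[\xi_{1,j}^2\one\{\bxi_1\notin\mathcal C_n\}]\le2r^7\kappa^2+2b^2n/(r^2N).
\]
Lemma \ref{iso} provides $T_B\sim N(0,n\I)$ with
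\begin{equation}\label{block}
\|S_{B,j}-T_{B,j}\|_r\le C\{r^4\kappa+b/r+b(n/N)^{1/2}\}.
\end{equation}
It is independent of $\theta$, and so of the empirical measure $\mathcal M_B$ of $(\bxi_i)_{i\in B}$. The same estimates, with constant $\theta$ and $n=N$, couple $S_0=\sum_{i\le N}\{\phi_N(\bxi_i)-E\phi_N(\bxi_i)\}$ with $T_0\sim N(0,N\I)$.

\emph{Step 2: all blocks.} The vector $S_B$ is a function of $(\mathcal M_{B'},\mathcal M_{B''})$. Given the sample, draw each $T_B$ from its conditional law given $(\mathcal M_{B'},\mathcal M_{B''})$, and $T_0$ from its conditional law given $S_0$, all independently. This preserves \eqref{block}.

These Gaussian vectors are independent. Indeed, let $B$ be a shortest block in some collection of blocks. The conditional laws used for $T_0$ and for the other blocks of the collection depend only on $\mathcal M_B$ and $(\bxi_i)_{i\notin B}$. Given these, $T_B$ has law $N(0,|B|\I)$. So $T_B$ is independent of the other vectors, and we conclude by induction.

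Let $\chi_B=\one_{B'}-\one_{B''}$ and $c_B(k)=|B|^{-1}\sum_{i\le k}\chi_B(i)$. Then $0\le c_B(k)\le\one\{k\in B\}$. By the orthogonality of the Haar system,
\[
W(k)=\frac kNT_0+\sum_Bc_B(k)T_B
\]
is a random walk with $N(0,\I)$ steps. We interpolate it to a Wiener process. Put $\bar S(k)=(k/N)S_0+\sum_Bc_B(k)S_B$. For each $k$ at most one block of each length contributes, and there are at most $r$ lengths. Hence \eqref{block} yields
\begin{equation}\label{coupled}
\Bigl\|\max_k|\bar S(k)-W(k)|_\infty\Bigr\|_r\le C(r^5\kappa+b).
\end{equation}

\emph{Step 3: the uncoupled part.} Let $\tau_i$ be the largest $n\in\{2,4,\dots,N\}$ with $\bxi_i\notin\mathcal C_n$, and let $\tau_i=1$ if there is none. Let $B_i$ be the dyadic block of length $\tau_i$ containing $i$. As the $\mathcal C_n$ increase, $\bxi_i$ is removed exactly from the blocks $B$ with $i\in B\subseteq B_i$, and from $S_0$ if $\tau_i=N$. The Haar expansion on $B_i$ gives
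\[
\sum_{i\le k}\bxi_i-\bar S(k)=\sum_{i\le N}\bigl\{\bxi_if_i(k)-E[\bxi_if_i(k)]\bigr\},
\]
where
\[
f_i(k)=\one\{i\le k\}-\one\{\tau_i<N\}\frac{|B_i\cap[1,k]|}{\tau_i}.
\]
(The nonrandom term is determined by the fact that the left side is centered.) The summands are independent and $|f_i(k)|\le\one\{k\in B_i\}$. Exactly $n$ indices lie in the block of length $n$ containing $k$. So by \eqref{tail},
\begin{equation}\label{var}
\sum_iE[\xi_{i,j}^2\one\{k\in B_i\}]=E[\xi_{1,j}^2\tau_1]\le1+r^7\kappa^2+b^2/r^2\le y^2,
\end{equation}
where $y=2r^{7/2}\kappa+b/r$.

We bound the $L^p$ norm of the maximum over $j$ and $k$ by splitting the entries $\xi_{i,j}$ according to size. By \eqref{ros} and \eqref{var}, the centered entries with $|\xi_{i,j}|\le y$ contribute at most $Cry\le C(r^5\kappa+b)$. By \eqref{var}, the expectations of the other entries contribute at most $y$. The entries with $|\xi_{i,j}|>\max(y,b)$ contribute at most
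\[
\Bigl\|\sum_i|\bxi_i|_\infty\one\{|\bxi_i|_\infty>b\}\Bigr\|_p\le Cpb,
\]
again by \eqref{ros}.

The remaining entries contribute at most $\sum_{m\ge0}2^{-m}b\|Q_m\|_p$, where
\begin{gather*}
Q_m=\max_{j,k}\sum_i\eta_{ij}\one\{k\in B_i\},\\
\eta_{ij}=\one\bigl\{\max(y,2^{-m-1}b)<|\xi_{i,j}|\le2^{-m}b\bigr\}.
\end{gather*}
Among the indices counted for a given $(j,k)$, choose $i$ with the shortest $B_i$. The blocks of all other counted indices contain $B_i$, and hence $i$. Therefore
\[
Q_m^{2p}\le\sum_{i,j}\eta_{ij}\Bigl(1+\sum_{i'\ne i}\eta_{i'j}\one\{i\in B_{i'}\}\Bigr)^{2p}.
\]
The inner sum is independent of $\eta_{ij}$. It is a sum of independent indicators and has mean at most 1 by \eqref{var}, so its $L^{2p}$ norm is at most $Cp$. By Markov's inequality, $\sum_{i,j}E\eta_{ij}\le2^{(m+1)p}$. Hence $\|Q_m\|_{2p}\le Cp2^{m/2}$, and the remaining entries contribute at most $Cpb$.

The theorem follows from these bounds, \eqref{coupled} and \eqref{osc}, because $r\le C_p\log(2Nd)$.
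\end{proof}

\section{\bf Proofs of Theorem \ref{t3} and Corollary \ref{c2}}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
We prescribe the scores and put $Z_1=\sum_j\lambda_j^{1/2}\xi_{1,j}v_j$. Scores not mentioned below are independent random signs. Since Wiener paths are continuous, every construction satisfies
\[
N^{1/2}\Delta_j\ge\tfrac12\max_{i\le N}|\xi_{i,j}|.
\]
For $a\ge1$ and $a^2\pi\le1/2$, let $\mathcal L(a,\pi)$ be the symmetric law with variance 1 whose modulus equals $a$ on an event of probability $\pi$ and is otherwise a constant. This constant is at most 1.

For (a), give $\xi_{1,d}$ the law $\mathcal L(a,1/(2N))$ with $a=\min(N^{1/2},N^{1/p}\lambda_d^{-1/2})$. Then $(E\|Z_1\|^p)^{1/p}\le1+\lambda_d^{1/2}a(2N)^{-1/p}\le2$. For (b), let the first $d$ scores be independent with law $\mathcal L(a,1/(2Nd))$, $a=(Nd)^{1/p}$. Their $p$th moments are at most $3/2$. In both cases the modulus $a$ occurs in the sample with probability at least $1-e^{-1/2}>1/3$.

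For (c) we rotate the lattice example of Zhai \cite{Zh}. Let $n\in(d/2,d]$ be a power of 2, and let $\mathsf H$ be an $n\times n$ matrix of signs with $\mathsf H\mathsf H^T=n\I$. Let $(\xi_{1,1},\dots,\xi_{1,n})^T$ be a uniformly chosen column of $\mathsf H$, multiplied by an independent random sign. Its covariance is $\I$, and $N^{1/2}(S_{j,N}(1))_{j\le n}\in\mathsf H\mathbb Z^n$.

Write $N^{1/2}(W_{j,N}(1))_{j\le n}=\mathsf H\gamma$. The $\gamma_j$ are independent and normal with variance $N/n\ge1$. The density of $\gamma_j$ modulo 1 is at most $1+(2\pi)^{-1/2}<2$, so $P\{\operatorname{dist}(\gamma_j,\mathbb Z)\ge1/8\}\ge1/2$. With probability at least $1/2$ this happens for at least $n/2$ indices, and then
\[
N^{1/2}|(\Delta_1,\dots,\Delta_n)|\ge n^{1/2}(n/2)^{1/2}/8\ge n/12.
\]
It remains to use $|a|_q\ge n^{1/q-1/2}|a|$ for $a\in\mathbb R^n$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c2}]
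The lower bound follows from parts (b) and (c) of Theorem \ref{t3}. For $p<4$ the upper bound follows from \eqref{coord}. For $p\ge4$ we use Theorem \ref{t2}, with $b\le(LNd)^{1/p}$ and $\kappa^2\le L^{4/p}d$. If $N\le d^p$, then $\log(2Nd)\le C_p\log(2d)$. If $N>d^p$, then $d^{1/2}\log^5(2Nd)\le C_pN^{1/p}$. For the last assertion, note that $(Nd)^{1/p}\ge d^{2/p}\ge c_pd^{1/2}\log^5(2d)$ when $p<4$. The other case is immediate.
\end{proof}

\section{\bf Proof of the result of Section \ref{s:cp}}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
Use the construction in \eqref{norm} with $p=3$. By H\"older's inequality,
\[
\sum_{j\le d}\Delta_j^2\le\frac{d^{1/3}}{\lambda_d}\Bigl(\sum_j\lambda_j^{3/2}\Delta_j^3\Bigr)^{2/3}
=O_P\Bigl(\frac{d^{1/3}}{N^{1/3}\lambda_d}\Bigr)=o_P(1).
\]
The process $V_j(x)=\lambda_j^{-1/2}\la\mathcal U_N(x),v_j\ra$ differs from the Brownian bridge $B_j(x)=W_{j,N}(x)-xW_{j,N}(1)$ by at most $\varepsilon_j=2\Delta_j+|W_{j,N}(1)|/N$. We have $\sum_{j\le d}\varepsilon_j^2=o_P(1)$ and $\sum_{j\le d}\sup_xB_j^2(x)=O_P(d)$. The Cauchy--Schwarz inequality gives $d^{-1/2}\sum_{j\le d}\sup_x|V_j^2(x)-B_j^2(x)|=o_P(1)$. By Lemma B.2 of \cite{FHKS}, $d^{-1/2}\sum_{j\le du}\{B_j^2(x)-x(1-x)\}$ converges weakly to $\Gamma$ in $\mathcal D[0,1]^2$. This proves the first claim.

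Since $\zeta_d\le\lambda_d\le E\|Z_1\|^2/d$, condition \eqref{gap} implies $d^{1/2}N^{-1/3}/\lambda_d\to0$, so the first claim applies. The rest is the perturbation argument of \cite{FHKS}. Let $\epsilon_N$ be the Hilbert--Schmidt distance between the sample and population covariance operators. The Marcinkiewicz--Zygmund law in Hilbert space gives $\epsilon_N=O_P(N^{-1/3})$. By Lemmas 2.2 and 2.3 of \cite{HK}, $|\hat\lambda_j-\lambda_j|\le\epsilon_N$ and, with suitable signs, $\|\hat v_j-v_j\|\le2\sqrt2\epsilon_N/\zeta_j$. In particular $\max_{j\le d}|\hat\lambda_j/\lambda_j-1|=o_P(1)$. By Doob's inequality, $\sup_x\|\mathcal U_N(x)\|=O_P(1)$. Hence
\begin{align*}
\sup_{u,x}|\hat\Xi_N-\Xi_N|
&\le d^{-1/2}\sup_x\|\mathcal U_N(x)\|^2\sum_{j\le d}\bigl\{|\hat\lambda_j^{-1}-\lambda_j^{-1}|+2\lambda_j^{-1}\|\hat v_j-v_j\|\bigr\}\\
&=O_P\Bigl(d^{-1/2}N^{-1/3}\sum_{j\le d}(\lambda_j\zeta_j)^{-1}\Bigr)=o_P(1).\qedhere
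\end{align*}
\end{proof}

\end{document}
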